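# Exact Weighting with Clustered Data in Causal Inference: A Classification of Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse conditional probability weighting (ICPW) removes an unmeasured cluster-specific confounder exactly, even in small clusters. It is formulated for a general link function, but it needs a sufficient statistic, which in effect makes the link logistic. We ask which links admit weights with the same cluster-level unbiasedness, whether or not the weights come from conditioning. For binary treatments, known slopes and increasing analytic links, the answer is complete. Such weights exist at some cluster size, for generic covariates, if and only if the link is a tail probability of a finite lattice exponential family, with signed base weights allowed. For every other link, including the probit, no weighted mean of cluster-average effects is identified. In Prentice's generalized logistic family we find the exact minimal cluster size. Finally, only the logistic link allows nonnegative weights when the units of a cluster are similar.

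## 1 Introduction

Patients in one hospital, or pupils in one school, share circumstances that affect both their treatment and their outcome. These circumstances are seldom recorded in full, and a propensity score model usually represents them by a cluster-specific intercept. In small clusters the intercepts cannot be estimated consistently (Neyman and Scott, 1948). Treating them as random effects restricts their relation to the covariates. Li et al. (2013), Yang (2018) and Ben-Michael et al. (2026) discuss the resulting choices among weighting methods.

Conditioning avoids the intercepts altogether. Weights based on sufficient statistics go back to Rosenbaum (1987) and, for clustered nonresponse, to Skinner and D'Arrigo (2011). The ICPW estimator of He (2018) weights each unit by the inverse probability of its treatment given a statistic that is sufficient for the intercept. Among clusters that contain both treatments, it is unbiased for the cluster total of each potential outcome, however the intercept is related to covariates and outcomes. Arkhangelsky and Imbens (2022, 2024) develop identification through sufficient statistics more widely.

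He (2018) states the method for a general link. However, a useful sufficient statistic forces the logistic link (Andersen, 1977), and unbiasedness does not obviously require sufficiency. This leaves a question: *for which links can any weights do what ICPW does?*

The closest earlier work concerns the slope of a fixed-effects binary panel model. With two periods, Chamberlain (2010) showed that the logistic link is special. With three or more, Johnson (2004) and Davezies et al. (2023) found other links that satisfy a moment restriction free of the fixed effect, in the sense of Bonhomme (2012). Beyhum et al. (2026) approximate average effects with a bias that vanishes as the panel lengthens. These results do not answer our question. A moment restriction is one linear relation among the assignment probabilities, whereas cluster-level unbiasedness needs compatible relations for every unit and both treatments. For example, the odds function $e^u+e^{\sqrt2u}$ has a moment restriction with three units, but we show that it has no unbiased weights at any cluster size.

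In this paper we classify the links that admit such weights. The class contains infinitely many models with no nontrivial sufficient statistic. To our knowledge, neither the classification nor the weights for these models have appeared before.

Section 2 defines exact weights and relates them to identification. Section 3 gives the classification, the minimal cluster sizes and the characterization of the logistic link. Section 4 records the limiting distribution of the estimator, Section 5 works through an example, and Section 6 discusses limitations.

## 2 Basic Setup

### 2.1 Clustered Data and Assumptions

We observe $m$ independent and identically distributed clusters of size $n\ge2$, and we omit the cluster subscript when possible. Unit $j$ has covariates $X_j$, a binary treatment $A_j$ and potential outcomes $Y_j(0),Y_j(1)$. Bold letters collect the units of a cluster. The unmeasured confounder $U$ lies in a compact interval $\Omega_U$ of positive length.

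**Assumption 1 (Consistency and ignorability).** $Y_j=Y_j(A_j)$, and $\{\mathbf Y(0),\mathbf Y(1)\}$ is independent of $\mathbf A$ given $(\mathbf X,U)$.

**Assumption 2 (Treatment model).** Given $(\mathbf X,U)$, the treatments are independent, and
$$P(A_j=1\mid\mathbf X,U)=g(x_j+U),\qquad x_j=X_j^T\beta .$$

**Assumption 3 (Link).** The function $g:\mathbb R\to(0,1)$ is real-analytic and strictly increasing.

Assumptions 1 and 2 follow He (2018). As in that paper's unbiasedness result, weights are evaluated at the true $\beta$, which we treat as known. Assumptions 1–3 are maintained throughout.

We call $x=(x_1,\dots,x_n)$ the *index vector*, and "almost every $x$" refers to Lebesgue measure. Write
$$G=\frac g{1-g},\qquad p_j(u)=g(x_j+u),\qquad P_x(\mathbf a\mid u)=\prod_{j=1}^n p_j(u)^{a_j}\{1-p_j(u)\}^{1-a_j}.$$
The link is *logistic* if $\log G$ is affine.

### 2.2 Exact Weights and Estimand of Interest

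Functions $W_j:\{0,1\}^n\to\mathbb R$, which may depend on $x$, are *exact weights at $x$* if there is a function $h\not\equiv0$ such that
$$\sum_{\mathbf a:\,a_j=a}W_j(\mathbf a)P_x(\mathbf a\mid u)=h(u)\qquad\text{for all }j,\ a\in\{0,1\},\ u\in\Omega_U. \tag{1}$$
By analyticity, (1) then extends to all real $u$. Condition (1) says that, for every outcome model,
$$E\Big\{\sum_j\mathcal I(A_j=a)W_jY_j\,\Big|\,\mathbf X,U\Big\}=h(U)\sum_jE\{Y_j(a)\mid\mathbf X,U\}. \tag{2}$$
Thus all units of a cluster and both treatments are represented equally. Only the cluster as a whole is reweighted.

ICPW is the basic example. Under the logistic link let $T=\sum_jA_j$. Take $W_j=1/P(A_j=a_j\mid\mathbf X,T)$ if $0<T<n$, and $W_j=0$ otherwise. These weights are exact and nonnegative, with $h=P(0<T<n\mid\mathbf X,U)$.

For a bounded measurable $h(\mathbf X,U)$ with nonzero mean, define
$$\tau_h=\frac{E\big[h(\mathbf X,U)\,n^{-1}\sum_j\{Y_j(1)-Y_j(0)\}\big]}{E\,h(\mathbf X,U)}.$$
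The choice $h\equiv1$ gives the population average effect. Put
$$\mathcal L_{j,a}(x)=\operatorname{span}\{P_x(\mathbf a\mid\cdot):a_j=a\},\qquad\mathcal H(x)=\bigcap_{j,a}\mathcal L_{j,a}(x).$$
Exact weights exist at $x$ precisely when $\mathcal H(x)\ne\{0\}$.

**Theorem 1.** *Fix $g$, $\beta$ and a law of $(\mathbf X,U)$ under which $U$ given $\mathbf X$ has infinite support. Among models with bounded outcomes, $\tau_h$ is determined by the law of $(\mathbf X,\mathbf A,\mathbf Y)$ if and only if, with probability one, $h(\mathbf X,\cdot)$ agrees with an element of $\mathcal H(x)$ almost surely given $\mathbf X$.*

All proofs are collected in the Supplementary Materials.

*Remark 1.* Theorem 1 is an instance of a standard duality for linear functionals (e.g., Severini and Tripathi, 2006). It shows that nothing is lost by considering only weighting estimators.

## 3 Links That Admit Exact Weights

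### 3.1 The Classification

We call $g$ a *threshold link* if, for some $\lambda>0$,
$$G(u)=\frac{N(z)}{D(z)},\qquad z=e^{\lambda u}, \tag{3}$$
where $N$ and $D$ are real polynomials and every exponent in $N$ exceeds every exponent in $D$. Equivalently,
$$g(u)=\frac{\sum_{k=s}^dc_ke^{k\lambda u}}{\sum_{k=0}^dc_ke^{k\lambda u}}. \tag{4}$$

Cancelling common factors preserves the condition on exponents. We may therefore take $N$ and $D$ coprime and positive on $(0,\infty)$. By enlarging $\lambda$, we may also assume that the exponents appearing in them have greatest common divisor one. We call this the *reduced form*.

Let $s$ be the lowest exponent in $N$, and put
$$d=\deg N,\qquad q=\deg D,\qquad B=z^{-s}ND,\qquad w_j=e^{\lambda x_j}.$$
Write $N_j(z)=N(w_jz)$, and define $D_j$ and $B_j$ in the same way.

**Theorem 2 (Classification).** *The following are equivalent.*

1. *For some $n$, exact weights exist on a set of index vectors of positive measure.*
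2. *For all sufficiently large $n$, exact weights with $h>0$ exist at almost every $x$.*
3. *The link $g$ is a threshold link.*

*For a threshold link in reduced form, $n\ge1+d/(s-q)$ is necessary and $n\ge2d^3$ is sufficient. In the latter case one can take*
$$h(u)=z^{\ell}\prod_{j=1}^n\frac{B_j(z)}{N_j(z)+D_j(z)}, \tag{5}$$
*with $\ell=1$ if $d=1$ and $\ell=d(d-1)^2+s+1$ otherwise.*

*Remark 2.* When all $c_k\ge0$, formula (4) describes a latent count with probabilities proportional to $c_ke^{k\lambda u}$. A unit is treated when its count reaches $s$. The cluster total of the counts would be sufficient for $U$, but it is not observed. Negative coefficients also occur, as in $G=z-z^2+z^3$.

*Remark 3.* Consider a threshold link that is not logistic, so that $B$ has a root. For almost every $x$, the polynomials $B_j$ are pairwise coprime. If $a_j\ne a_j'$, the ratio $P_x(\mathbf a\mid u)/P_x(\mathbf a'\mid u)$ then has a zero or pole at a root of $B_j$, so it depends on $u$. Hence $\mathbf A$ itself is minimal sufficient, and Assumption 5 of He (2018) fails. Exact weights exist nevertheless.

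**Corollary 1.** *In the setting of Theorem 1, suppose that $x$ has a density.*

*(a) If $g$ is not a threshold link, no $\tau_h$ is identified at any cluster size. This covers:*

- *the probit, complementary log-log and Student $t$ links;*
- *finite mixtures of two or more distinct logistic links with a common scale;*
- *the links $G(u)=\sum_lc_le^{\lambda_lu}$, with $c_l,\lambda_l>0$, of Davezies et al. (2023), whenever some ratio $\lambda_l/\lambda_1$ is irrational.*

*(b) The population average effect is not identified under any link at any cluster size.*

For threshold links, the weights are found by linear algebra.

> **Algorithm 1.** Exact weighting estimator for a threshold link.
>
> 1. In each cluster, form $Q=z^\ell\prod_kB_k$, with $\ell$ from Theorem 2 or Theorem 3.
> 2. For each $j$ and $a$, match coefficients in $\sum_{\mathbf a:\,a_j=a}W_j(\mathbf a)\prod_kN_k^{a_k}D_k^{1-a_k}=Q$, and take the solution of minimum Euclidean norm.
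> 3. Divide the cluster's weights, and its function $h$ in (5), by $\max_{j,\mathbf a}|W_j(\mathbf a)|$.
> 4. For cluster $i$, put $S_i=\sum_j(2A_{ij}-1)W_{ij}Y_{ij}$ and $M_i=\sum_jA_{ij}W_{ij}$. Report $\hat\tau=\sum_iS_i/\sum_iM_i$.

### 3.2 Minimal Cluster Size in the Prentice Family

Prentice (1976) introduced the distribution functions $g_{\alpha,\gamma}$ with
$$g_{\alpha,\gamma}'(u)\propto\frac{e^{\alpha u}}{(1+e^u)^{\alpha+\gamma}},\qquad\alpha,\gamma>0.$$
The logistic link is $g_{1,1}$. After changes of location and scale, the probit is the limit as $\alpha=\gamma\to\infty$, and the complementary log-log is the limit as $\gamma\to\infty$ with $\alpha=1$. Define $\kappa(1)=1$, and $\kappa(k)=2k$ for integers $k\ge2$.

**Theorem 3 (Minimal cluster size).** *For $g_{\alpha,\gamma}$, exact weights exist on a set of index vectors of positive measure if and only if $\alpha$ and $\gamma$ are integers and*
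$$n\ge\kappa(\alpha)+\kappa(\gamma).$$
*They then exist at almost every $x$, with $h$ given by (5) and $\ell=\kappa(\alpha)$.*

*Remark 4.* For integer parameters, a unit is treated when at least $\alpha$ of $\alpha+\gamma-1$ independent logistic trials succeed. One trial requires clusters of two units, as for ICPW. The rule "at least one of two" requires five, and "a majority of three" requires eight. Along the path to the probit the required size is $4\alpha$.

### 3.3 Nonnegative Weights

The next result identifies what is special about the setting of ICPW.

**Theorem 4 (Characterization of the logistic link).** *Suppose that $g$ is not logistic, and fix $n$ and $x_0\in\mathbb R$. There are $c,\varepsilon_0>0$ with the following property. For almost every $x$ with $\varepsilon=\max_j|x_j-x_0|<\varepsilon_0$, any exact weights satisfy*
$$E(W_j^2\mid\mathbf X,U=u)\ge c\,\varepsilon^{-2}h(u)^2\qquad\text{for all }j\text{ and }u\in\Omega_U,$$
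*and each $W_j$ takes a negative value.*

*Consequently, for any open interval $I$, nonnegative exact weights exist at almost every $x\in I^n$ if and only if $g$ is logistic.*

*Remark 5.* Step 3 of Algorithm 1 keeps the weights bounded. Theorem 4 shows the cost under a nonlogistic link: clusters of very similar units must count for little in the estimand.

## 4 Asymptotic Properties

**Theorem 5.** *Let $g$ be a threshold link, and let $n$ satisfy the sufficient condition of Theorem 2 or Theorem 3. Suppose that $x$ has a density and that the potential outcomes have finite variances. Let $h>0$ be the rescaled function in Algorithm 1. Then, as $m\to\infty$,*
$$\sqrt m\,(\hat\tau-\tau_h)\to N\Big(0,\ \frac{\operatorname{var}(S_1-\tau_hM_1)}{\{nE\,h(\mathbf X,U)\}^2}\Big)$$
*in distribution.*

As for ICPW, no condition is placed on how $U$ is related to the covariates or the outcomes.

## 5 A Worked Example

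Take $g(u)=1-(1+e^u)^{-2}$, the rule "at least one of two". Here $N=z(2+z)$ and $D=1$. Suppose that the indices are distinct. Step 2 of Algorithm 1 asks us to write both $Q$ and $Q/N_j$ as linear combinations of products $\prod_{k\in S}N_k$ with $j\notin S$.

With five units, four are available for these products. The empty product gives $1$, and the single factors span $z$ and $z^2$. By Lagrange interpolation, the four triple products span $z^3,\dots,z^6$. Every polynomial of degree at most six is therefore available, so $Q=z\prod_{k=1}^5(2+w_kz)$ works. It gives
$$h(u)=z\prod_{k=1}^5\frac{2+w_kz}{(1+w_kz)^2}.$$

With four units, a nonzero $Q$ is divisible by every $N_j$, so it has degree at least five. Among the products of three units, only the triple product has degree above four. Hence $Q$ has degree six, and the ratio of its $z^5$ and $z^6$ coefficients equals $\sum_{k\ne j}2/w_k$ for every $j$. This is impossible for distinct indices. By comparison, three units already give a moment restriction for the slope under this link (Davezies et al., 2023).

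## 6 Discussion

The robustness of ICPW has two parts. Exact cluster-level unbiasedness holds for all threshold links, although only the logistic one has a useful sufficient statistic. Nonnegativity and stability across covariate configurations hold for the logistic link alone.

The results have four limitations.

- We treat $\beta$ as known. This strengthens the impossibility results, but Theorem 5 does not account for estimating it.
- The classification concerns almost every index vector. Special configurations can behave differently: if all indices in a cluster are equal, $T$ is sufficient under any link.
- The general bound $2d^3$ is crude, as Theorem 3 shows. We have not found the minimal cluster size for every threshold link.
- We do not cover nonanalytic links, multiple treatments, or estimands in which the relative weights of units within a cluster depend on $U$.

# Supplementary Materials

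## A Three Lemmas

**Lemma 1.** *Consider finitely many functions of $u\in\mathbb R$, possibly complex- or vector-valued, that are jointly real-analytic in $u$ and a parameter $y\in\mathbb R^r$.*

*(a) The dimension of their span is maximal on an open set of $y$ with null complement.*

*(b) If $r=1$ and they are linearly dependent for uncountably many $y$, they are dependent for every $y$.*

*Moreover, $\dim\mathcal H(x)$ is constant on an open set with null complement.*

*Proof.* The dimension is the rank of the Gram matrix in $L^2[0,1]$, whose minors are analytic in $y$. A nonzero analytic function has a closed null zero set, which is countable when $r=1$. This proves (a) and (b).

The space $\mathcal H(x)$ is isomorphic to the kernel of the map $(f_{j,a})\mapsto(f_{j,a}-f_{1,0})$ on $\bigoplus_{j,a}\mathcal L_{j,a}(x)$. Apply (a) to the domain and to the image. ∎

For the next two lemmas, suppose that (3) holds with $N$ and $D$ coprime and positive on $(0,\infty)$, but without any condition on exponents. Since $G$ is positive and strictly increasing, $D(0)\ne0$ and $d\ge\max(q,1)$.

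Let $\mathcal P_M$ be the real polynomials of degree at most $M$. For a set $J$ of units, put
$$\mathcal V_J=\operatorname{span}\Big\{\prod_{k\in S}N_k\prod_{k\in J\setminus S}D_k:S\subseteq J\Big\}\subseteq\mathcal P_{d|J|}.$$
Write $\mathcal V_{-j}$ when $J$ consists of all units except $j$.

Call $x$ *separated* if the $w_j$ are distinct and the $B_j$ are pairwise coprime. This excludes finitely many values of each ratio $w_j/w_k$, so almost every $x$ is separated.

**Lemma 2.** *Put $Q=h\prod_k(N_k+D_k)$. Then $h\in\mathcal H(x)$ if and only if*
$$Q/N_j\in\mathcal V_{-j}\quad\text{and}\quad Q/D_j\in\mathcal V_{-j}\qquad\text{for all }j. \tag{6}$$
*If (6) holds and $x$ is separated, then $Q=z^sF\prod_kB_k$ for a polynomial $F$ with*
$$\deg F\le(n-1)(s-q)-d. \tag{7}$$
*In particular, exact weights at a separated $x$ require $(n-1)(s-q)\ge d$.*

*Proof.* Multiplying (1) by $\prod_k(N_k+D_k)$ gives (6). By (6), $Q$ is a polynomial of degree at most $(n-1)d+q$, and it is divisible by each $N_jD_j$. For separated $x$, the polynomials $z^s,B_1,\dots,B_n$ are pairwise coprime, so their product divides $Q$. Since $\deg B=d-s+q$, subtracting degrees gives (7). ∎

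The last lemma is an elementary form of the base-point-free pencil trick.

**Lemma 3.** *Let $f_1,f_2$ be coprime polynomials with $b=\max(\deg f_1,\deg f_2)$. Then $f_1\mathcal P_M+f_2\mathcal P_M=\mathcal P_{M+b}$ for $M\ge\max(b-1,0)$. Hence, for $M\ge d-1$, the products of elements of $\mathcal P_M$ and $\mathcal V_J$ span $\mathcal P_{M+d|J|}$.*

*Proof.* Suppose that $\deg f_1=b$. Any $f\in\mathcal P_{M+b}$ can be written as $f_1r_1+f_2r_2$ with $\deg r_2<b$. Then $\deg(f_2r_2)\le M+b$, so $\deg r_1\le M$. For the last claim, apply this to the pairs $(N_k,D_k)$ one at a time. ∎

## B Proof of Theorem 1

If the condition holds, take weights satisfying (1), with zero weights where $h(\mathbf X,\cdot)=0$. By (2), the numerator of $\tau_h$ is the mean of
$$n^{-1}E\Big\{\sum_j(2A_j-1)W_jY_j\,\Big|\,\mathbf X\Big\},$$
and the denominator is the mean of $E(A_1W_1\mid\mathbf X)$. Both are determined by the observed law.

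For the converse, let $r_{j,a}(\mathbf X,\cdot)$ be the residual from projecting $h(\mathbf X,\cdot)$ onto $\mathcal L_{j,a}(x)$, in $L^2$ of the law of $U$ given $\mathbf X$. Suppose that all residuals vanish at some $\mathbf X$. The $2n$ projections are then analytic functions that agree on an infinite compact set. They are therefore one function, which lies in $\mathcal H(x)$.

So if the condition fails, some residual $r=r_{j,a}$ is nonzero with positive probability. The projection coefficients can be chosen measurably, using the Moore–Penrose inverse of the Gram matrix. Thus $|r|\le C(\mathbf X)$ for a positive measurable function $C$.

Set all potential outcomes to zero except $Y_j(a)$. Given $(\mathbf X,U)$, let $Y_j(a)$ be Bernoulli, independent of $\mathbf A$, with mean $\frac12\pm r/(2C)$. Since $r$ is orthogonal to $P_x(\mathbf a\mid\cdot)$ whenever $a_j=a$, both signs give the same observed law. The two numerators of $\tau_h$ differ by $n^{-1}E(hr/C)=n^{-1}E(r^2/C)>0$. ∎

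## C Proof of Theorem 2

Statement 2 clearly implies statement 1. We prove the other two implications.

### C.1 Statement 1 Implies Statement 3

We first show that the translates of $G$ are functions on a single algebraic curve. We then identify the curve.

We use three standard facts.

- **(F1)** Let $K$ be an algebraic function field of one variable with full constant field $K_0$. A nonzero $f\in K$ has order $v(f)\ne0$ at only finitely many places $v$, and $\sum_v\deg(v)\,v(f)=0$. Its height $\operatorname{ht}(f)=\frac12\sum_v\deg(v)|v(f)|$ equals $[K:K_0(f)]$ if $f\notin K_0$, and equals zero otherwise (Stichtenoth, 2009, Theorem 1.4.11).
- **(F2)** Every uncountable indexed family of finite sets has an uncountable subfamily in which all pairwise intersections are the same set (the $\Delta$-system lemma; Kunen, 1980, Chapter II).
- **(F3)** A compact Riemann surface of positive genus has only finitely many automorphisms that fix a given point (Farkas and Kra, 1992, Chapter V).

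*Step 1: a finitely generated field.* By Lemma 1, $\mathcal H(x)\ne\{0\}$ on an open dense set $O\subseteq\mathbb R^n$. There is an uncountable set $\Gamma\subset\mathbb R$ such that every $n$-tuple of distinct points of $\Gamma$ lies in $O$ (Mycielski, 1964). To construct it, build a Cantor set, and at each stage shrink the finitely many intervals so that the product of any $n$ distinct ones lies in $O$.

We work in the fraction field of the complex-valued real-analytic functions on $\mathbb R$, and write $G_y=G(\cdot+y)$. For $x\in O$, take a nonzero $h\in\mathcal H(x)$ and put $H=h/\prod_k(1-p_k)$. Then (1) says that, for every $j$,
$$H\ \text{ and }\ H/G_{x_j}\ \text{ lie in }\ \operatorname{span}\Big\{\prod_{k\in S}G_{x_k}:j\notin S\Big\}. \tag{8}$$
Taking the quotient shows that $G_{x_j}$ is a rational function of the other $G_{x_k}$. Thus the field $K=\mathbb C(G_y:y\in\Gamma)$ is generated by any $n-1$ of these translates. Let $r$ be its transcendence degree over $\mathbb C$. It is finite, and $r\ge1$ because $G$ is not constant.

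*Step 2: the translates must share most of their zeros and poles.* Let $K_0\supseteq\mathbb C$ be any subfield over which $K$ is as in (F1). Apply (F2) to the sets $\{v:v(G_y)\ne0\}$. This gives an uncountable $\Gamma'\subseteq\Gamma$ on which any two of these sets intersect in the same set $\Sigma$.

After shrinking $\Gamma'$ to an uncountable subset, we may assume that the orders $v(G_y)$ for $v\in\Sigma$ do not depend on $y\in\Gamma'$. We may assume the same of
$$\phi=\sum_{v\in\Sigma}\deg(v)|v(G_y)|,\qquad\mu=\sum_{v\notin\Sigma}\deg(v)|v(G_y)|.$$
For distinct $y,y'\in\Gamma'$ we then have
$$\operatorname{ht}(G_y)=\delta:=(\phi+\mu)/2,\qquad\operatorname{ht}(G_y/G_{y'})=\mu.$$
The translates indexed by $\Gamma'$ generate $K\neq K_0$, so $\delta>0$.

Take distinct $x_1,\dots,x_n\in\Gamma'$ and $H$ as in (8). Fix a place $v$, and let $o_k=v(G_{x_k})$, with positive and negative parts $o_k^+$ and $o_k^-$. The two statements in (8) give
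$$v(H)\ge o_j^--\sum_ko_k^-\qquad\text{and}\qquad v(H)\ge o_j^+-\sum_ko_k^-.$$
These hold for all $j$, so
$$v(H)\ge\max_j|o_j|-\sum_ko_k^-.$$
Multiply by $\deg(v)$ and sum over $v$. By (F1), $0\ge\phi+n\mu-n\delta$, which is $n\mu\le(n-2)\phi$. Since $\phi+\mu>0$, we conclude that
$$\phi>0\qquad\text{and}\qquad\mu<\delta. \tag{9}$$

*Step 3: $r=1$.* Suppose that $r\ge2$. Fix $y_0\in\Gamma$, and choose a transcendence basis $t_1=G_{y_0},t_2,\dots,t_r$ of $K$. Let $K_0$ be the algebraic closure of $\mathbb C(t_1,\dots,t_{r-1})$ in $K$. It is the fraction field of a finitely generated $\mathbb C$-algebra. Let $e_1,e_2,\dots$ be a countable $\mathbb C$-basis of that algebra.

Apply Step 2 to this $K_0$. Fix $y_1\in\Gamma'$, and put $f_y=G_{y_1}/G_y$ for $y\in\mathbb R$. Since $G_{y_0}\in K_0$, we have $K_0(f_{y_0})=K_0(G_{y_1})$. By (F1), $K$ has a basis $b_1,\dots,b_\delta$ over this field. Consider the countable family
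$$\{b_i\,e_l\,f_y^{\,k}:1\le i\le\delta,\ l\ge1,\ k\ge0\}. \tag{10}$$
At $y=y_0$ it is linearly independent over $\mathbb C$, because $f_{y_0}$ is transcendental over $K_0$.

Now let $y\in\Gamma'\setminus\{y_1\}$. By (9), either $f_y\in K_0$ or $[K:K_0(f_y)]=\mu<\delta$. In the first case $1$ and $f_y$ are dependent over $K_0$. In the second, $b_1,\dots,b_\delta$ are dependent over $K_0(f_y)$. In both cases, clearing denominators shows that (10) is dependent over $\mathbb C$.

There are only countably many finite sets of indices $(i,l,k)$. Hence one finite subfamily of (10) is dependent for uncountably many $y$. After multiplication by a common denominator of the $b_ie_l$, its members are analytic in $(u,y)$. By Lemma 1(b) it is dependent at $y_0$, a contradiction. So $K$ is the function field of a compact Riemann surface.

*Step 4: the surface is a sphere.* This step and the next parallel Weierstrass's classical description of functions with an algebraic addition theorem.

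Let $\sigma_tf=f(\cdot+t)$, and fix distinct $x_1,\dots,x_n\in\Gamma$. For small $|t|$, replacing one $x_j$ by $x_j+t$ leaves the tuple in $O$, so $G_{x_j+t}\in K$ by (8). Thus $\sigma_tK\subseteq K$ for all small $|t|$, and therefore $\sigma_tK=K$ for all $t$. In particular $G\in K$. The automorphisms $\sigma_t$ are distinct, because $G$ is strictly increasing.

Apply Step 2 with $K_0=\mathbb C$. Since $\phi>0$, some point $v$ is a zero or pole of $\sigma_yG$ for uncountably many $y$. The function $G$ has finitely many zeros and poles, so infinitely many $\sigma_t$ fix $v$. By (F3) the genus is zero. Hence $K=\mathbb C(z)$ for some function $z=z(u)$.

*Step 5: the coordinate is a real exponential.* The Möbius map $\sigma_1$ has infinite order. We may therefore choose $z$ so that $\sigma_1z=z+1$, or so that $\sigma_1z=cz$ with $c\ne\pm1$. Every $\sigma_t$ commutes with $\sigma_1$, so it is a translation of $z$ in the first case and a dilation in the second. Accordingly $z'$ or $z'/z$ is invariant under all $\sigma_t$, and hence constant. It follows that $G$ is a rational function of $u$, or of $e^{\lambda u}$ for some complex $\lambda\ne0$.

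The limit $G(-\infty)$ is finite. A rational function of $u$ would have the same limit at $+\infty$, contrary to strict monotonicity. A purely imaginary $\lambda$ would make $G$ periodic. Replacing $z$ by $1/z$ if needed, we may thus assume $\operatorname{Re}\lambda>0$. Expanding at $z=0$ gives
$$G(u)-G(-\infty)=c\,e^{k\lambda u}\{1+o(1)\}\qquad(u\to-\infty),$$
with $c\ne0$ and $k\ge1$. The left side is positive, so $\lambda$ is real.

The rational function is then real, finite and positive on $(0,\infty)$, so Lemma 2 applies. It gives $(n-1)(s-q)\ge d\ge1$. Hence $s>q$, and $g$ is a threshold link. The same lemma, applied to the reduced form, gives the necessary bound on $n$.

### C.2 Statement 3 Implies Statement 2

Take the reduced form. If $d=1$, then $N$ is a multiple of $z$ and $D$ is constant, so $Q=z$ satisfies (6) for all $n\ge2$. Now let $d\ge2$ and $n\ge2d^3$. Put
$$R=N/D,\qquad c=(d-1)^2,\qquad L=dc+1.$$
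Direct calculation gives $n\ge2L+2d$.

*Step 1: bounded codimension.* We show that if $|J|=c+1$, then $\mathcal V_J$ has codimension at most $c$ in $\mathcal P_{d|J|}$ for almost every $x$.

Choose a finite value of $R$ with $d$ distinct, finite, nonzero preimages $z_1,\dots,z_d$. Suppose that $R(wz_i)=R(wz_l)$ for infinitely many $w$. Then $R(\zeta z)\equiv R(z)$ with $\zeta=z_i/z_l$. Coprimality and $D(0)\ne0$ give $D(\zeta z)=D(z)$ and $N(\zeta z)=N(z)$. The exponents have greatest common divisor one, so $\zeta=1$ and $i=l$.

We can therefore choose $w>0$ for which the $d$ values $R(wz_i)$ are finite and distinct. The same then holds on all nearby fibres of $R$. It follows that the functions
$$R(z)^kR(wz)^l,\qquad k\ge0,\quad0\le l<d,$$
are linearly independent. Indeed, on each such fibre a linear relation gives a polynomial of degree less than $d$ with $d$ roots, so all its coefficients vanish.

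Give $d-1$ units of $J$ the value $w_k=w$, and give the rest $w_k=1$. Then
$$\dim\mathcal V_J\ge d(|J|-d+2)=d|J|+1-c.$$
By Lemma 1(a), this bound holds for almost every $x$.

*Step 2: all multiples of one polynomial.* Note that $d|J|=L+d-1$. The requirements $z^kf\in\mathcal V_J$ for $0\le k<d$ impose at most $dc$ linear conditions on $f\in\mathcal P_L$. So some nonzero $f\in\mathcal P_L$ satisfies $f\mathcal P_{d-1}\subseteq\mathcal V_J$. If $j\notin J$, Lemma 3 gives
$$f\,\mathcal P_{M-L}\subseteq\mathcal V_{-j},\qquad M=d(n-1)\ge4L.$$

*Step 3: removing the nonzero roots.* Fix $j$. Since $n-1\ge2(c+1)$, there are disjoint sets $J_1,J_2$ of size $c+1$ that avoid $j$. Let $f_1,f_2$ be their polynomials from Step 2, and let $\tilde f_1,\tilde f_2$ be these polynomials with all factors $z$ removed.

Adding $t$ to every index in $J_2$ replaces $f_2(z)$ by $f_2(e^{\lambda t}z)$. For all but finitely many $t$, this makes $\tilde f_1$ and $\tilde f_2$ coprime. Let $b\le L$ be the larger of their degrees. By Step 2, $\mathcal V_{-j}$ contains $z^L\tilde f_i\,\mathcal P_{M-2L-b}$ for $i=1,2$. Since $M\ge4L$, Lemma 3 gives
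$$z^L\,\mathcal P_{M-2L}\subseteq\mathcal V_{-j}. \tag{11}$$
The set of $x$ satisfying (11) is Borel, because it is defined by rank conditions. Its complement meets almost every line in the direction of this shift in a finite set. By Fubini's theorem, (11) holds for almost every $x$, simultaneously for all $j$.

*Step 4: the target function.* Take $Q=z^{L+s}\prod_kB_k$. Both $Q/N_j$ and $Q/D_j$ are polynomials divisible by $z^L$. Since $\deg B\le d-1$ and $n\ge2L+2d$, their degrees are at most
$$L+s+n(d-1)\le M-L.$$
So (11) implies (6). The resulting $h$ is (5) with $\ell=L+s$, and it is positive. ∎

## D Proof of Corollary 1

If some $\tau_h$ is identified, Theorem 1 shows that $\mathcal H(x)\ne\{0\}$ with positive probability, and hence on a set of positive measure. By Theorem 2, $g$ is a threshold link.

It remains to exclude the listed links.

- A threshold link satisfies $g(u)\sim ce^{s\lambda u}$ at $-\infty$ and $1-g(u)\sim c'e^{-(d-q)\lambda u}$ at $+\infty$. This excludes the probit, complementary log-log and Student $t$ links.
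- A mixture of $d\ge2$ distinct logistic links with a common scale has the coprime form (3) with $s=1$ and $q=d-1$. Lemma 2 excludes exact weights at separated $x$, so it is not a threshold link.
- If $\sum_lc_le^{\lambda_lu}$ has the form (3), it has period $2\pi i/\lambda$. By linear independence of exponentials, every $\lambda_l/\lambda$ is then an integer.

For (b), identification would put the constant $1$ in $\mathcal H(x)$ for a threshold link and some separated $x$. By Lemma 2, $Q(0)=0$, so every element of $\mathcal H(x)$ tends to zero as $u\to-\infty$. This is a contradiction. ∎

## E Proof of Theorem 3

*Step 1: the parameters must be integers.* By Theorem 2, exact weights require $g$ to extend meromorphically to $\mathbb C$. The growth of $g'$ near $u=i\pi$ then forces $\alpha+\gamma$ to be an integer, say $d+1$. The residue of $g'$ there must vanish. Substituting $z=e^u$ shows that this residue is a nonzero multiple of $\prod_{k=1}^d(\alpha-k)$. Hence $\alpha$ and $\gamma$ are positive integers.

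For such parameters, the identity between beta and binomial tails gives
$$N=\sum_{k\ge\alpha}\binom dkz^k,\qquad D=\sum_{k<\alpha}\binom dkz^k,\qquad N+D=(1+z)^d.$$
These polynomials are coprime, since $D(-1)=(-1)^{\alpha-1}\binom{d-1}{\alpha-1}\ne0$. We have $s=\alpha$, $q=d-\gamma$ and $\deg B=d-1$.

There is also a symmetry. Exchanging the two treatments and negating $(x,u)$ exchanges $\alpha$ and $\gamma$. It replaces $Q(z)$ by a constant multiple of $z^{nd}Q(1/z)$.

*Step 2: the lower bound.* Let $x$ be separated, and let $Q\ne0$ satisfy (6). We claim that $z^{\kappa(\alpha)}$ divides $Q$. For $\alpha=1$ this follows from Lemma 2.

Let $\alpha\ge2$. Modulo $z^\alpha$, every element of $\mathcal V_{-j}$ is a constant multiple of $\prod_{k\ne j}D_k$. Apply this to $Q/N_j$. If $z^{2\alpha}$ does not divide $Q$, the constant $b_j$ is nonzero, and
$$\frac{Q}{z^\alpha\prod_kD_k}\equiv b_j\,\frac{N_j}{z^\alpha D_j}\equiv b_j\binom d\alpha w_j^\alpha\Big(1-\frac{\alpha(d+1)}{\alpha+1}\,w_jz\Big)\pmod{z^2}.$$
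The left side does not depend on $j$, so all $w_j$ are equal. This contradiction proves the claim.

By symmetry, $\deg Q\le nd-\kappa(\gamma)$. Since $\prod_kB_k$ also divides $Q$,
$$\kappa(\alpha)+n(d-1)\le nd-\kappa(\gamma).$$
This is the stated lower bound.

*Step 3: a spanning property.* Let $d\ge2$ and $|J|\ge2d$. Let $\mathcal V_J^\circ$ be the span of those products defining $\mathcal V_J$ for which $S$ is neither empty nor all of $J$. Each contains a factor $N_k$ and a factor $D_l$, so
$$\mathcal V_J^\circ\subseteq\mathcal M:=\{f\in\mathcal P_{d|J|-\gamma}:z^\alpha\text{ divides }f\}.$$
We claim that equality holds for almost every $x$. By Lemma 1(a), it suffices to find one such $x$.

Split $J$ into two groups. The group $J_1$ has $d+1$ units, with indices $0,\varepsilon,\dots,d\varepsilon$. The group $J_2$ has the remaining units, at least $d-1$ of them, all with $w_k=2$. Let $\mathcal M_0\subseteq\mathcal M$ be the linear space of limits of elements of $\mathcal V_J^\circ$ as $\varepsilon\to0$. If $\mathcal M_0=\mathcal M$, then $\mathcal V_J^\circ=\mathcal M$ for small $\varepsilon$, because linear independence is an open condition. We exhibit two families in $\mathcal M_0$.

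For the first family, note that $p_k-p_l=p_k(1-p_l)-p_l(1-p_k)$. For $k,l\in J_1$, this difference times $\prod_{i\in J_1}(N_i+D_i)$ therefore lies in $\mathcal V^\circ_{J_1}$. Taking divided differences gives the limits
$$(1+z)^{d(d+1)}g^{(i)}(u),\qquad1\le i\le d.$$
Put $y=z/(1+z)$. Then $g'\propto y^\alpha(1-y)^\gamma$ and $d/du=y(1-y)\,d/dy$. So $g^{(i)}$ is $y^\alpha(1-y)^\gamma$ times a polynomial in $y$ of degree exactly $i-1$. The limits thus span
$$z^\alpha(1+z)^{d(d-1)}\,\mathcal P_{d-1}.$$
Multiply by $\mathcal V_{J_2}$ and apply Lemma 3. This shows that $\mathcal M_0$ contains every element of $\mathcal M$ that vanishes to order at least $d(d-1)$ at $z=-1$.

For the second family, let $0\le i,l\le d-1$. The polynomial $N^{d-i}D\,(N+D)^i$ is a limit from $\mathcal V_{J_1}^\circ$, and it has order $di$ at $-1$. Put $\psi(z)=N(2z)/(1+2z)^d$. Its derivative is a nonzero multiple of $z^{\alpha-1}(1+2z)^{-d-1}$, so $\psi'(-1)\ne0$. The polynomial
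$$\{\psi(z)-\psi(-1)\}^l(1+2z)^{d|J_2|}$$
lies in $\mathcal V_{J_2}$ and has order $l$ at $-1$. Products of these two kinds of polynomials give elements of $\mathcal M_0$ of every order $0,\dots,d^2-1$ at $-1$.

Subtracting a combination of the second family reduces any element of $\mathcal M$ to one in the first. Hence $\mathcal M_0=\mathcal M$.

*Step 4: the upper bound.* The case $\alpha=\gamma=1$ is the case $d=1$ of Theorem 2. Otherwise, suppose first that $\gamma\ge2$. The condition $n\ge\kappa(\alpha)+2\gamma$ implies $n-1\ge2d$, so Step 3 applies to every $\mathcal V_{-j}$.

Take $Q=z^{\kappa(\alpha)}\prod_kB_k$, which has degree at most $nd-2\gamma$. Both $Q/N_j$ and $Q/D_j$ are polynomials of degree at most $(n-1)d-\gamma$. If $\alpha\ge2$, both are divisible by $z^\alpha$, so they lie in $\mathcal M\subseteq\mathcal V_{-j}$. If $\alpha=1$, then $D=1$, and $\mathcal V_{-j}$ contains the constants as well as $\mathcal M$. In either case (6) holds.

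Finally, let $\gamma=1$ and $\alpha=d\ge2$. Again $n-1\ge2d$. Now $N=z^d$, so $\mathcal V_{-j}$ contains $z^{(n-1)d}$ as well as $\mathcal M$. The same $Q$ has degree at most $nd-1$. Both quotients are divisible by $z^\alpha$ and have degree at most $(n-1)d$, so (6) holds. ∎

## F Proof of Theorem 4

By Theorem 2, we may assume that $g$ is a threshold link with $b=(n-1)(s-q)-d\ge0$. Otherwise exact weights exist almost nowhere. Shifting $U$ and $\Omega_U$, we may take $x_0=0$. Define
$$\mathcal T=\operatorname{span}\{N^tD^{n-t}:0\le t\le n\},\qquad\mathcal E=z^sB^n\,\mathcal P_b.$$

We first show that $\mathcal T\cap\mathcal E=\{0\}$. Suppose that $\sum_tr_tN^tD^{n-t}\in\mathcal E$. This polynomial vanishes at zero and has degree less than $nd$, so $r_0=r_n=0$. Since $g$ is not logistic, $B$ has a root $\zeta\neq0$, of multiplicity $\nu$ say. It is a root of exactly one of $N$ and $D$. The terms with $0<t<n$ vanish at $\zeta$ to distinct orders, all less than $n\nu$. Elements of $\mathcal E$ vanish there to order at least $n\nu$. Hence all $r_t=0$.

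Fix a norm on $\mathcal P_{nd}$. By finite dimensionality, there is $c_1>0$ with
$$\operatorname{dist}(z^sB^nF,\mathcal T)\ge c_1\|F\|\qquad\text{for all }F\in\mathcal P_b.$$

Now take exact weights at a separated $x$ with $\varepsilon\le1$, and write $\|W_j\|=\max_{\mathbf a}|W_j(\mathbf a)|$. The constants below depend only on $g$, $n$ and the shifted interval $\Omega_U$. By Lemma 2,
$$z^sF\prod_kB_k=Q=\sum_{\mathbf a:\,a_j=1}W_j(\mathbf a)\prod_kN_k^{a_k}D_k^{1-a_k}$$
for some $F\in\mathcal P_b$. The left side is within $C\varepsilon\|F\|$ of $z^sB^nF$. The right side is within $C\varepsilon\|W_j\|$ of $\mathcal T$. Therefore $(c_1-C\varepsilon)\|F\|\le C\varepsilon\|W_j\|$. For small $\varepsilon$ this gives
$$\sup_{u\in\Omega_U}|h(u)|\le C'\varepsilon\|W_j\|. \tag{12}$$

All probabilities $P_x(\mathbf a\mid u)$ are at least some $c_2>0$ when $\varepsilon\le1$ and $u\in\Omega_U$. So $E(W_j^2\mid\mathbf X,U=u)\ge c_2\|W_j\|^2$, and (12) gives the stated inequality.

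If $W_j\ge0$, then (1) gives $h(u)\ge c_2\|W_j\|$. For small $\varepsilon$, this and (12) force $W_j=0$, which contradicts $h\not\equiv0$.

For the last assertion, take $x_0\in I$ when $g$ is not logistic. When $g$ is logistic, the ICPW weights are exact and nonnegative at every $x$. ∎

## G Proof of Theorem 5

The linear systems in Algorithm 1 are solvable with probability one, by Theorem 2 or Theorem 3. Their minimum-norm solutions are measurable in $x$. After rescaling, the weights are bounded by one, so the independent pairs $(S_i,M_i)$ have finite second moments.

By (1) and (2), $EM_1=nEh>0$ and $ES_1=\tau_hEM_1$. Finally,
$$\sqrt m\,(\hat\tau-\tau_h)=\frac{m^{-1/2}\sum_i(S_i-\tau_hM_i)}{m^{-1}\sum_iM_i}.$$
The central limit theorem, the law of large numbers and Slutsky's theorem complete the proof. ∎
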